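# From Spectral Gaps to Averaged Mixing in Unichain MDPs: A Lyapunov Function Common to All Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for average-reward reinforcement learning, with or without constraints, commonly assume that every policy mixes quickly from every state. A spectral gap is a weaker requirement. The usual conversion from gap to mixing costs the logarithm of the smallest stationary probability under the worst policy, which may be infinite. We show that this cost can be avoided.

Consider a finite, communicating, unichain MDP. Let $\tau\ge1$ bound the relaxation time (the inverse singular-value gap) of every randomized stationary policy. For each policy and each reward in $[0,1]$, we construct one Lyapunov function that dominates an exponential of the bias and contracts under all actions. Its constants do not depend on the size of the MDP.

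It follows that all bias functions and all averaged mixing times are $O(\tau\log 2D)$, where $D$ is the diameter. From any distribution that a controller can produce at a fixed time out of a steady state, averaged mixing takes $O(\tau\log 2\tau)$ steps, whatever the diameter. Both orders are optimal. Given sufficiently accurate policy evaluation, we also obtain a constrained policy optimization guarantee whose iteration count depends only on $\tau$, the accuracy and the number of actions.

## 1. Introduction

The average criterion judges a policy by its steady state. A learning system keeps changing its policy, so each new policy starts from a distribution left by other policies. Any analysis must bound the resulting transient. For constrained MDPs this is also a safety question, since a policy with acceptable average cost can overspend for a long time after it is deployed.

Zhang & Ross (2021) control the effect of a policy change through Kemeny's constant, which is always at least half the number of states. In their analysis of the ACPO algorithm, Agnihotri, Jain & Luo (2024) propose a replacement with no such dependence. Their Lemma 3.3 asserts that stationary distributions satisfy
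$$
\mathrm{TV}(d_{\pi'},d_\pi)\le\sigma^\star\,\mathbb E_{s\sim d_\pi}\mathrm{TV}\big(\pi'(\cdot|s),\pi(\cdot|s)\big),\qquad \sigma^\star=\max_\pi\max_{i\ne1}(1-\lambda_{\pi,i})^{-1/2},\tag{1}
$$
where $\lambda_{\pi,i}$ are the eigenvalues of the chain under $\pi$. Inequality (1) is false (Proposition 5.2), but it raises a basic question: *what does a spectral gap shared by all policies imply about an MDP?*

Treating the policies one at a time gives little. A gap for $\pi$ is a statement about $L^2(d_\pi)$, and another policy may leave the system where $d_\pi$ has almost no mass. We use the fact that policies can be recombined state by state. If a controller could easily reach a region from which $\pi$ recovers slowly, some recombined policy would have a small gap.

**Main Contributions and Novelty.** The MDP is finite, communicating and unichain, and $\tau$ bounds the singular-value relaxation time of all randomized stationary policies.

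*Structural:* We construct a Lyapunov function common to all actions (Theorem 3.2). It gives
$$
\tau/8\le t_{\rm avg}\lesssim\tau\log 2D
$$
for the worst averaged mixing time over all policies and starting states, when $\tau$ is the least such bound (Theorem 3.3). The diameter $D$ measures how fast the *best* strategy reaches a state, yet it controls how fast the *worst* policy forgets that state.

*Sensitivity:* We prove two valid forms of (1), neither depending on the size of the MDP. The square root is correct when the policy change is measured in Hellinger distance (Lemma 3.1). In total variation the factor is $\tau$, up to a logarithm (Corollary 3.4).

*Algorithmic:* We bound the expected cost of switching policies during a run that starts in a steady state. Under an accuracy assumption on the critic, we show that $\widetilde O(\tau^2\log|A|/\varepsilon^2)$ updates solve a constrained problem to within $\varepsilon$ in both reward and constraints (Section 4).

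*Sharpness:* The orders $\tau\log D$ and $\tau\log\tau$ are attained, and eigenvalues cannot replace singular values (Section 5).

**Related Work.** The singular-value gap is due to Chatterjee (2023). Hermon (2023) and Eberle & Lörler (2026) study relaxation of nonreversible chains through time averages. Single-chain arguments convert relaxation into mixing at a cost of $\log(1/d_{\min})$; see, for example, Paulin (2015). In an MDP this means $d_{\min}=\min_{\pi,s}d_\pi(s)$, which can be zero even with two states.

Lyapunov functions for a single process can be built from a Poincaré inequality (Cattiaux, Guillin & Zitt, 2013). Dekker, Hordijk & Spieksma (1994) prove qualitative equivalences between recurrence and ergodicity conditions that hold uniformly over policies. We know of no earlier size-free drift bound obtained from spectral gaps of all policies, nor of an earlier bound $\tau\log D$. Lin, Smith & Zhao (2026) prove square-root perturbation bounds for Gibbs samplers under entropy factorization assumptions.

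Uniform bias and mixing parameters appear in recent results such as those of Wei, Li & Yang (2025) and Zurek & Chen (2026). Theorem 3.3 bounds such parameters spectrally. Other analyses of policy optimization use ratios of stationary distributions (Arda & Eryilmaz, 2026), which we do not need. Borrowed proof techniques are credited where they are used.

## 2. Preliminaries

### 2.1 Average criterion

The state and action sets $S$ and $A$ are finite, each with at least two elements. Write $P_af(s)=\sum_{s'}P(s'|s,a)f(s')$, and $\mu(f)=\sum_s\mu(s)f(s)$ for a measure $\mu$. A *policy* is stationary and possibly randomized. It is *positive* if it gives every action positive probability in every state. A *strategy* may depend on the whole history.

**Standing assumption.** Every policy has a single recurrent class, and positive policies induce irreducible chains. That is, the MDP is unichain and communicating. This includes all ergodic MDPs, and periodicity is allowed.

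Let $P_\pi$ and $d_\pi$ be the kernel and stationary distribution of $\pi$. For a reward $r:S\times A\to[0,1]$, put $r_\pi(s)=\sum_a\pi(a|s)r(s,a)$ and $J_r(\pi)=d_\pi(r_\pi)$. The bias $h=h_{\pi,r}$ and the advantage are defined by
$$
h-P_\pi h=r_\pi-J_r(\pi),\qquad d_\pi(h)=0,\qquad A_{\pi,r}(s,a)=r(s,a)-J_r(\pi)+P_ah(s)-h(s).
$$
Both $d_\pi$ and $h_{\pi,r}$ are continuous in $\pi$. The definitions give
$$
\sum_{t<T}\big(P_\pi^tr_\pi-J_r(\pi)\big)=h-P_\pi^Th,\qquad J_r(\pi')-J_r(\pi)=\mathbb E_{s\sim d_{\pi'},\,a\sim\pi'}A_{\pi,r}(s,a).\tag{2}
$$

### 2.2 Relaxation time, mixing times and diameter

Let $\tau_\pi$ be the least constant such that, for all $f$,
$$
\mathrm{sd}_{d_\pi}(f)\le\tau_\pi\|f-P_\pi f\|_{L^2(d_\pi)},
$$
where $\mathrm{sd}$ is the standard deviation. For an irreducible reversible chain, $\tau_\pi=1/(1-\lambda_2)$. Set
$$
\tau=\max\{1,\sup_\pi\tau_\pi\},\qquad \alpha=\frac{1}{2\cdot10^{10}\,\tau}.
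$$
The upper bounds below remain valid if $\tau$ is replaced by a larger number. Constants have not been optimized, and $\lesssim$ hides only universal constants.

We compare $\tau$ with four quantities:

- The largest bias is $B=\sup_{\pi,r,s}|h_{\pi,r}(s)|$.
- The averaged mixing time $t_{\rm avg}$ is the least $T\ge1$ with $\mathrm{TV}\big(\frac1T\sum_{t<T}P_\pi^t(s,\cdot),d_\pi\big)\le\frac14$ for all $\pi,s$.
- The mixing time $t_{\rm mix}$ is defined likewise, with $P_\pi^T$ in place of the average.
- The diameter is $D=\max_{s\ne s'}\min_{\text{strategies}}\mathbb E_s[\text{time to reach }s']$ (Jaksch, Ortner & Auer, 2010).

A distribution is *reachable* if it is the law of $s_t$, at some fixed time $t$, under a strategy started from the stationary distribution of some policy.

### 2.3 Constrained MDPs

Given costs $C_1,\dots,C_m:S\times A\to[0,1]$ and limits $l_i$, a policy is feasible if $J_{C_i}(\pi)\le l_i$ for all $i$. When feasible policies exist, $\pi^\star$ denotes one that maximizes $J_r$.

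## 3. Spectral Sensitivity Theory for Average MDPs

The standing assumption is in force throughout. All proofs are in Appendix A.

### 3.1 Sensitivity of the stationary distribution

Let $H^2(p,p')=1-\sum_x\sqrt{p(x)p'(x)}$. Recall that $H^2\le\mathrm{TV}$ and $H^2\le\mathrm{KL}/2$.

**Lemma 3.1.** *For all policies $\pi,\pi'$,*
$$
\mathrm{TV}(d_{\pi'},d_\pi)\le60\sqrt{\tau\;\mathbb E_{s\sim d_\pi}H^2\big(\pi'(\cdot|s),\pi(\cdot|s)\big)}.
$$

The average is under the old policy, as in a trust region constraint. Thus a step of average KL divergence $\delta$ moves the stationary distribution by $O(\sqrt{\tau\delta})$.

### 3.2 A Lyapunov function common to all actions

Lemma 3.1 is informative only for nearby policies. Our main result controls arbitrary ones.

**Theorem 3.2.** *For every policy $\pi$ and reward $r:S\times A\to[0,1]$, there is a function $W:S\to[1,\infty)$ such that*
$$
W\ge e^{\alpha|h_{\pi,r}|},\qquad d_\pi(W)\le24,
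$$
*and*
$$
P_aW(s)\le(1-\alpha)W(s)+36\qquad\text{for every state }s\text{ and every action }a.\tag{3}
$$

The proof first establishes (3) on average under a given distribution on state-action pairs. We let an adversary deviate from $\pi$ where that distribution has mass, but so rarely that Lemma 3.1 applies. The adversary's optimal risk-sensitive value supplies the Lyapunov function. The minimax theorem then gives one function for all pairs at once.

### 3.3 From relaxation to mixing

By (3), no strategy can raise the mean of $W$ by more than $36$ per step. Steering to a state of bias $x$ therefore takes time exponential in $x/\tau$. Since every state can be reached in expected time $D$, we obtain the following.

**Theorem 3.3.**

*(a) We have $B\le\alpha^{-1}\log(24+36D)$ and*
$$
\tau/8\le t_{\rm avg}\lesssim\tau\log2D.
$$

*(b) Suppose an integer $k\ge1$ satisfies $\mathrm{sd}_{d_\pi}(P_\pi^kf)\le\frac12\mathrm{sd}_{d_\pi}(f)$ for all $\pi$ and $f$. Then $t_{\rm mix}\lesssim k\log(2kD)$.*

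Part (b) needs some additional hypothesis, since periodic chains have finite $\tau$.

In large problems even $\log D$ may be prohibitive. It disappears if we consider only reachable distributions.

**Corollary 3.4.** *Let $\pi$ be a policy and $\mu$ a reachable distribution.*

*(a) For every reward $r$ in $[0,1]$, $\ \mu\big(e^{\alpha|h_{\pi,r}|}\big)\le36/\alpha$.*

*(b) For all $T\ge1$,*
$$
\mathrm{TV}\Big(\frac1T\sum_{t<T}\mu P_\pi^t,\ d_\pi\Big)\lesssim\frac{\tau\log2\tau}{T}.
$$

*(c) If $\Delta=\mathbb E_{s\sim d_\pi}\mathrm{TV}(\pi'(\cdot|s),\pi(\cdot|s))>0$, then $\mathrm{TV}(d_{\pi'},d_\pi)\lesssim\tau\Delta\log(2/\Delta)$.*

**Remark 3.5.** No bound on $\mu/d_\pi$ is assumed. The distribution $\mu$ may put mass on states that are transient under $\pi$.

## 4. Consequences for Constrained Policy Optimization

### 4.1 Cost incurred during training

ACPO constrains the steady-state cost of each iterate. The next result relates that quantity to the cost actually paid along one run without resets.

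**Corollary 4.1.** *Start from a reachable distribution and fix times $0=t_0<\dots<t_n=T$. On $[t_k,t_{k+1})$ follow a policy $\pi_k$, chosen from a fixed class $\mathcal P$ using the history up to $t_k$. Then, for each cost $C_i$,*
$$
\Big|\,\mathbb E\sum_{t<T}C_i(s_t,a_t)-\mathbb E\sum_{k<n}(t_{k+1}-t_k)J_{C_i}(\pi_k)\Big|\lesssim n\tau\log\big(2\tau\min\{|S|,|\mathcal P|\}\big).
$$

### 4.2 Improvement and recovery

We use the switching rule of CRPO (Xu, Liang & Lan, 2021), which, like ACPO, has improvement steps and recovery steps. Its analysis follows Even-Dar, Kakade & Mansour (2009). The new ingredient is that advantages can be clipped at a level depending only on $\tau$ and $\varepsilon$.

Fix $\varepsilon\in(0,1)$ and set
$$
X=\frac2\alpha\log\frac{1728}{\alpha^2\varepsilon},\qquad\eta=\frac{\varepsilon}{2X^2},\qquad n=\Big\lceil\frac{8X^2\log|A|}{\varepsilon^2}\Big\rceil .
$$

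**Algorithm 1.** Start with the uniform policy $\pi_0$. For $k=0,\dots,n-1$:

1. If $J_{C_i}(\pi_k)\le l_i+\varepsilon$ for all $i$, set $r_k=r$ (improvement). Otherwise set $r_k=1-C_i$ for an index that fails this test (recovery).
2. Let $\bar A_k$ be $A_{\pi_k,r_k}$ clipped to $[-X,X]$. Obtain an estimate $\widehat A_k$ of it with values in $[-X,X]$.
3. Set $\pi_{k+1}(a|s)\propto\pi_k(a|s)\exp(\eta\widehat A_k(s,a))$.

**Theorem 4.2.** *Suppose the problem is feasible, the test in Step 1 is exact, and for every $k$*
$$
\mathbb E_{s\sim d_{\pi^\star}}\sum_a(\pi^\star-\pi_k)(a|s)\,(\bar A_k-\widehat A_k)(s,a)\le\varepsilon/4.\tag{4}
$$
*Then some $k<n$ satisfies $J_r(\pi_k)\ge J_r(\pi^\star)-\varepsilon$ and $J_{C_i}(\pi_k)\le l_i+\varepsilon$ for all $i$. Here*
$$
n\lesssim\tau^2\varepsilon^{-2}\log^2(2\tau/\varepsilon)\log|A|.
$$

Exact evaluation satisfies (4). The theorem counts iterations and does not bound the samples needed to achieve (4).

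## 5. Sharpness

**Proposition 5.1.** *For all integers $N,\ell\ge1$, there is a two-action MDP satisfying the standing assumption with*
$$
\tau\le15N,\qquad D\le16^\ell,\qquad B\ge N\ell,\qquad t_{\rm avg}\ge N\ell.
$$
*If $N=4^\ell$, there are also policies $\pi,\pi'$ and a reward $r$ with $d_{\pi'}(h_{\pi,r})\ge\frac25N\log_4N$.*

So the order $\tau\log D$ is optimal, and the order $\tau\log\tau$ is needed even when switching between two steady states.

The gap must be assumed for more than the policy being run. If we add actions that jump to any chosen state, then $D=1$, while the original policies keep their relaxation times and biases.

**Proposition 5.2.** *Let $\Delta$ be as in Corollary 3.4(c).*

*(a) For every $k\ge2$ there is an ergodic two-action MDP in which, under every policy, all eigenvalues other than $1$ are zero. Two of its policies have $\Delta\le2/k$ and $\mathrm{TV}(d_{\pi'},d_\pi)\ge\frac12-\frac1k$.*

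*(b) For $N\ge2$ and $0<\beta\le1$ there is a two-state MDP with $\tau\le N$ and two policies with $\Delta=\beta/(2N)$, $\mathbb E_{d_\pi}H^2\le\beta^2/N$ and $\mathrm{TV}(d_{\pi'},d_\pi)\ge\beta/6$.*

In (a) we have $\sigma^\star=1$, so no function of $\sigma^\star$ can serve as the constant in (1). Part (b) shows that Lemma 3.1 has the right order, and that Corollary 3.4(c) has the right power of $\tau$.

## 6. Conclusions

In a finite communicating unichain MDP, a singular-value gap shared by all policies yields a drift condition that no action can violate. The uniform averaged mixing time therefore equals the uniform relaxation time up to a factor $O(\log 2D)$. Several guarantees for constrained policy optimization need only the relaxation time. The constants are too large to guide step sizes in practice. We have not treated infinite state spaces, although the size-free form of Theorem 3.2 makes them a natural next case.

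## A. Appendix

### A.1 Estimates for one chain

For a kernel $P$ with stationary distribution $d$, write $L=I-P$ and let $\|\cdot\|$ be the $L^2(d)$ norm. Stationarity gives
$$
2\,d(fLf)=\sum_{x,y}d(x)P(x,y)(f(y)-f(x))^2,\qquad d\big((f-Pf)_+\big)=d\big((Pf-f)_+\big).\tag{5}
$$

**Lemma A.1.** *Let $P$ be irreducible with relaxation time at most $\tau$.*

*(a) If $0\le\psi\le1$, then $\mathrm{Var}_d\,\psi\le16\tau\,d((P\psi-\psi)_+)$.*

*(b) If $f,g\ge0$ and $Lf\le g$, then $\|f\|\le2d(f)+4\tau\|g\|$.*

*(c) Let $V>0$ satisfy $PV\le(1+\theta)V$ with $0\le\theta\le1/(128\tau)$. If $d(\min\{V/x_0,1\})\le1/8$ for some $x_0>0$, then $d(\sqrt V)\le2\sqrt{x_0}$.*

*Proof.* Let $R=(I+2\tau L)^{-1}$. This is an average of the powers of $P$ with geometric weights, so it is a Markov kernel preserving $d$. We have
$$
f=Rf+2\tau LRf=Rf+2\tau RLf.
$$
By (5), the inner product of $Rf$ and $LRf$ is nonnegative, so $\|2\tau LRf\|\le\|f\|$. Applying this to centered $f$ gives
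$$
\mathrm{sd}(Rf)\le\tau\|LRf\|\le\tfrac12\mathrm{sd}(f).\tag{6}
$$

(a) By (6), $\mathrm{sd}(\psi)\le2\|\psi-R\psi\|$. Since $|\psi-R\psi|\le1$,
$$
\|\psi-R\psi\|^2\le d(|\psi-R\psi|)\le2\tau\,d(|L\psi|)=4\tau\,d((P\psi-\psi)_+).
$$

(b) We have $0\le f\le Rf+2\tau Rg$. By (6), $\|f\|\le d(f)+\frac12\|f\|+2\tau\|g\|$.

(c) For $x\ge x_0$ let $\psi=\min\{V/x,1\}$ and $F(x)=d(\psi)\le1/8$. Concavity gives $P\psi\le(1+\theta)\psi$. By (a),
$$
d(V>x)\le d(\psi^2)\le F(x)^2+16\tau\theta F(x)\le F(x)/4.
$$
Since $xF(x)=\int_0^xd(V>y)\,dy$, this says $(xF)'\le(xF)/(4x)$ almost everywhere. Hence $F(x)\le\frac18(x_0/x)^{3/4}$, and $d(V>x)\le\frac1{32}(x_0/x)^{3/4}$. Finally,
$$
d(\sqrt V)\le\sqrt{x_0}+\int_{x_0}^\infty\frac{d(V>x)}{2\sqrt x}\,dx\le\tfrac{17}{16}\sqrt{x_0}.\qquad\square
$$

### A.2 Proof of Lemma 3.1

By continuity, assume both policies are positive. Their kernels $P,P'$ are then irreducible with the same support. Write $d,d'$ for the stationary distributions, and put
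$$
k(x)=H^2(P(x,\cdot),P'(x,\cdot)),\qquad\delta=d(k).
$$
By data processing, $k(x)\le H^2(\pi(\cdot|x),\pi'(\cdot|x))$. So it suffices to prove $\mathrm{TV}(d,d')\le60\sqrt{\tau\delta}$. We may assume $0<\tau\delta\le1/3600$.

We build a third chain close to both, from the matrix $K(x,y)=\sqrt{P(x,y)P'(x,y)}$ of Kazakos (1978). Its row sums are $1-k(x)$. Let $Ku=\rho u$ with $u>0$ and $0<\rho\le1$. Scale $u$ so that $1$ is a median of $u$ under $d$.

**Step 1: $1-\rho\le24\delta$.** Let $\psi=\min\{u,1\}$. Since $K\psi\le\min\{\rho u,1\}$,
$$
\psi-K\psi\ge(1-\rho)\,\psi\,\mathbf 1_{\{u\le1\}}\ge0.\tag{7}
$$
Put $E=d(|(P-K)\psi|)$ and $\Gamma(x)=\sum_yP(x,y)(\psi(y)-\psi(x))^2$. By (7), $d((P\psi-\psi)_+)\le E$. Then (5) and $0\le\psi\le1$ give $d(\Gamma)\le2E$. Next,
$$
(P-K)\psi(x)=k(x)\psi(x)+\sum_y\sqrt{P(x,y)}\Big(\sqrt{P(x,y)}-\sqrt{P'(x,y)}\Big)(\psi(y)-\psi(x)).
$$
By Cauchy–Schwarz, its absolute value is at most $k(x)+\sqrt{2k(x)\Gamma(x)}$. Averaging gives $E\le\delta+2\sqrt{\delta E}$, so $E\le6\delta$.

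Lemma A.1(a) now gives $\mathrm{Var}_d\,\psi\le96\tau\delta\le1/32$. Since $\psi=1$ on a set of mass at least $1/2$, it follows that $d(1-\psi)\le1/4$. Therefore $d(\psi\mathbf 1_{\{u\le1\}})\ge1/4$. Integrating (7),
$$
(1-\rho)/4\le d(\psi-K\psi)=d((P-K)\psi)\le6\delta.
$$

**Step 2: the third chain.** Let $P''(x,y)=K(x,y)u(y)/(\rho u(x))$, with stationary distribution $d''$. Let $\kappa$ and $\kappa'$ be the $d''$-averages of $\mathrm{KL}(P''(x,\cdot)\|P(x,\cdot))$ and $\mathrm{KL}(P''(x,\cdot)\|P'(x,\cdot))$. In their sum, the terms in $\log u$ cancel by stationarity. Thus
$$
\kappa+\kappa'=-2\log\rho\le49\delta.
$$

**Step 3: comparing stationary distributions.** This is a Donsker–Varadhan argument in the manner of Guillin et al. (2009). Huang & Li (2024) prove related exponential bounds under a singular-value gap.

Fix $F\subseteq S$, let $f=\mathbf 1_F-d(F)$, and let $0<t\le1/(6\tau)$. By Perron–Frobenius, $P+t\,\mathrm{diag}(f)$ has an eigenvector $w>0$ with $d(w)=1$. Write its eigenvalue as $1+\Lambda$, so that $Lw=(tf-\Lambda)w$.

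Integrating gives $\Lambda=t\,d(fw)$. Since $|f|\le1$ and $\|f\|\le1/2$, we get $|\Lambda|\le t$ and $|\Lambda|\le t\,\mathrm{sd}(w)/2$. Hence
$$
\mathrm{sd}(w)\le\tau\big(\|tf-\Lambda\|+2t\,\mathrm{sd}(w)\big)\le\tau t\big(\tfrac12+3\,\mathrm{sd}(w)\big).
$$
So $\mathrm{sd}(w)\le\tau t$ and $\Lambda\le\tau t^2/2$.

The variational formula for KL gives $\mathrm{KL}(P''(x,\cdot)\|P(x,\cdot))\ge P''\log w(x)-\log Pw(x)$. Averaging under $d''$,
$$
\kappa\ge d''\big(-\log(Pw/w)\big)\ge d''(1-Pw/w)=t\,d''(f)-\Lambda.
$$
Therefore $\mathrm{TV}(d'',d)\le\kappa/t+\tau t/2$. The same argument applies to $P'$, so
$$
\mathrm{TV}(d,d')\le49\delta/t+\tau t.
$$
The choice $t=7\sqrt{\delta/\tau}$ is at most $1/(6\tau)$ and gives $14\sqrt{\tau\delta}$. $\square$

### A.3 Proof of Theorem 3.2

Assume first that $\pi$ is positive. Write $P,d,h$ for $P_\pi,d_\pi,h_{\pi,r}$, and set $\theta=2\alpha=10^{-10}/\tau$. Note that $|h-Ph|\le1$ and $\|h\|_{L^2(d)}\le\tau/2$.

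Fix a probability distribution $G$ on $S\times A$ with full support. Let $g$ be its state marginal, and let $Q$ be the kernel of the positive policy $G(s,a)/g(s)$. Steps 1–5 construct a $W$ for which (3) holds on average under $G$.

**Step 1: a family of nearby policies.** Define
$$
q(s)=\min\{1,\theta g(s)/d(s)\},\qquad\widetilde P(s,\cdot)=(1-q(s))P(s,\cdot)+q(s)Q(s,\cdot),
$$
and
$$
U=\{q=1\}\cup\{|h|>16\tau\}.
$$
Then $d(q)\le\theta$. With Chebyshev's inequality, this gives $d(U)\le\theta+1/1024$.

Let $\Sigma$ be the finite family of policies that use, at each state, either $\pi$ or the mixture defining $\widetilde P$. Each $\sigma\in\Sigma$ is positive and satisfies $\mathbb E_dH^2(\sigma,\pi)\le d(q)\le\theta$. Lemma 3.1 gives
$$
\mathrm{TV}(d_\sigma,d)\le60\sqrt{\tau\theta}<\tfrac1{1024},\qquad d_\sigma(U)\le\tfrac1{256}.\tag{8}
$$

**Step 2: an a priori bound.** Let $\chi=1$ on $U$ and $\chi=-1$ elsewhere. We claim that for $\sigma\in\Sigma$, a constant $b\ge0$ and a function $f\ge0$,
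$$
f-P_\sigma f\le\theta(b+\chi f)\quad\Longrightarrow\quad d_\sigma(f)\le3b.\tag{9}
$$
Take norms in $L^2(d_\sigma)$. Lemma A.1(b) gives $\|f\|\le2d_\sigma(f)+4\tau\theta(b+\|f\|)$. Since $4\tau\theta\le1/2$, we get $\|f\|\le4d_\sigma(f)+b$. Integrating the hypothesis and using (8),
$$
d_\sigma(f)\le b+2d_\sigma(\mathbf 1_Uf)\le b+\tfrac18\|f\|\le\tfrac98b+\tfrac12d_\sigma(f).
$$
This proves (9).

**Step 3: the worst policy in the family.** We use multiplicative policy improvement, as in Howard & Matheson (1972). Let $M_\sigma=\mathrm{diag}(1-\theta\chi)^{-1}P_\sigma$. Its spectral radius is less than $1$, since otherwise its positive Perron vector would contradict (9) with $b=0$. Hence, with $v=\theta/(1-\theta\chi)$, the function $V_\sigma=\sum_{j\ge0}M_\sigma^jv$ is finite and positive. It solves
$$
(1-\theta\chi)V_\sigma=\theta+P_\sigma V_\sigma.
$$
Evaluating at a minimum point shows $V_\sigma\ge1$. By (9) with $b=1$, $d_\sigma(V_\sigma)\le3$.

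Choose $\sigma\in\Sigma$ maximizing $\sum_sV_\sigma(s)$, and put $V=V_\sigma$. Choose $\sigma'\in\Sigma$ with $P_{\sigma'}V=\max\{PV,\widetilde PV\}$ at every state. Then $z=v+M_{\sigma'}V-V$ is nonnegative, and
$$
V_{\sigma'}-V=\sum_{j\ge0}M_{\sigma'}^jz\ge z.
$$
Maximality forces $z=0$. Consequently
$$
\max\{PV,\widetilde PV\}\le(1-\theta\chi)V.\tag{10}
$$

By (8), $d(\min\{V/36,1\})\le\frac1{12}+\frac1{1024}\le\frac18$. Put $Y=\sqrt V$. Lemma A.1(c), and Jensen's inequality applied to (10), give
$$
d(Y)\le12,\qquad\max\{PY,\widetilde PY\}\le(1-\alpha\chi)Y.\tag{11}
$$

**Step 4: dominating the bias.** On $U$, (10) and Jensen's inequality give $P\log V\le\log V-\theta$. Everywhere, $|h|\le P|h|+1$. So the function
$$
\varphi=|h|-16\tau-\theta^{-1}\log V
$$
satisfies $\varphi\le P\varphi$ on $U$ and $\varphi\le0$ off $U$. Since $P$ is irreducible and $U\ne S$, the maximum principle gives $\varphi\le0$ everywhere. Thus
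$$
e^{\alpha|h|}\le e^{16\tau\alpha}Y\le2Y.
$$

**Step 5: the drift under $G$.** Where $q=1$, we have $\widetilde P=Q$ and $\chi=1$. There (11) gives $QY-(1-\alpha)Y\le0$.

Where $q<1$, we have $g=dq/\theta$, and (11) gives
$$
q\big(QY-(1-\alpha)Y\big)=(\widetilde PY-Y)+(1-q)(Y-PY)+q\alpha Y\le2\alpha Y+(Y-PY)_+.
$$
By (5) and (11), $d((Y-PY)_+)=d((PY-Y)_+)\le\alpha\,d(Y)$. Summing over all states,
$$
g\big(QY-(1-\alpha)Y\big)\le\frac{3\alpha}{\theta}\,d(Y)\le18.
$$

**Step 6: minimax.** Define
$$
\mathcal W=\{W:W\ge e^{\alpha|h|},\ d(W)\le24\},\qquad\Phi(G,W)=\sum_{s,a}G(s,a)\big[P_aW(s)-(1-\alpha)W(s)\big].
$$
The set $\mathcal W$ is convex and independent of $G$. It is compact because $d>0$. The function $\Phi$ is bilinear.

We have shown that $2Y\in\mathcal W$ and $\Phi(G,2Y)\le36$. So $\min_{W\in\mathcal W}\Phi(G,W)\le36$ for every $G$ of full support, and by continuity for every $G$. The minimax theorem gives one $W\in\mathcal W$ with $\Phi(G,W)\le36$ for all $G$. Taking $G$ to be a point mass gives (3).

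**General policies.** Take positive policies $\pi_j\to\pi$, with corresponding functions $W_j$. Integrating (3) under the uniform policy gives $d_{\rm unif}(W_j)\le36/\alpha$. Since $d_{\rm unif}>0$, the sequence $W_j$ is bounded. Any limit point has the required properties, by continuity of $d_\pi$ and $h_{\pi,r}$. $\square$

### A.4 Proof of Theorem 3.3

(a) Fix $\pi,r$ and a state $s$, and take $W$ from Theorem 3.2. Start from $d_\pi$ and use a strategy whose hitting time $T_s$ of $s$ has mean at most $D$. By (3), $W(s_t)-36t$ is a supermartingale. Optional stopping and Fatou's lemma give
$$
e^{\alpha|h_{\pi,r}(s)|}\le W(s)\le d_\pi(W)+36\,\mathbb ET_s\le24+36D.
$$
This bounds $B$. Applying (2) to indicator rewards gives $t_{\rm avg}\le\lceil8B\rceil$.

For the lower bound, fix $\pi$ and work on its recurrent class. Let $T=t_{\rm avg}$, $M=\frac1T\sum_{t<T}P_\pi^t$ and $\Pi f=d_\pi(f)$. Any two rows of $M$ are within $1/2$ in total variation. So $M^4-\Pi$ has norm at most $1/8$ on $L^\infty$. Its norm on $L^1(d_\pi)$ is at most $2$, so by Riesz–Thorin its norm on $L^2(d_\pi)$ is at most $1/2$.

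Also $\|f-P_\pi^jf\|\le j\|f-P_\pi f\|$, and $M^4$ is an average of powers $j\le4T$. Hence
$$
\mathrm{sd}(f)\le2\|f-M^4f\|\le8T\|f-P_\pi f\|.
$$

(b) The hypothesis gives $\mathrm{sd}(f)\le2\|f-P_\pi^kf\|\le2k\|f-P_\pi f\|$, so $\tau\le2k$. We use a hitting-time argument in the style of Basu, Hermon & Peres (2017).

Fix $\pi$ and $F\subseteq S$. Let $f=\mathbf 1_F-d_\pi(F)$ and $j=\lceil\log_4(64k)\rceil$, and define
$$
Z=\{x:|P_\pi^tf(x)|\le1/8\text{ for all }t\ge jk\}.
$$
Chebyshev's inequality gives
$$
d_\pi(Z^c)\le64\sum_{t\ge jk}\|P_\pi^tf\|^2\le\tfrac{64}{3}k4^{-j}\le\tfrac12.
$$
The bias $h$ of the reward $\mathbf 1_Z$ satisfies $P_\pi h-h\ge1/2$ off $Z$. By optional stopping, the hitting time of $Z$ has mean at most $4B$ from every state. It therefore exceeds $32B$ with probability at most $1/8$. The strong Markov property gives $|P_\pi^tf|\le1/4$ for all $t\ge32B+jk$. Now apply (a). $\square$

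### A.5 Proofs of Corollaries 3.4 and 4.1

**Corollary 3.4.** (a) Integrating (3) under any policy $\sigma$ gives
$$
d_\sigma(W)\le36/\alpha.\tag{12}
$$
Under any strategy, $\mathbb EW(s_{t+1})\le(1-\alpha)\mathbb EW(s_t)+36$. So the bound $36/\alpha$ persists for all time.

(b) Both $\mu$ and $\mu P_\pi^T$ are reachable. By (a) and Jensen's inequality, each gives $|h_{\pi,r}|$ mean at most $\alpha^{-1}\log(36/\alpha)$. Apply (2) to indicator rewards.

(c) The claim is trivial if $\tau\Delta\ge1$, so assume $\tau<1/\Delta$. Fix $F\subseteq S$. Let $h'$ be the bias of $\pi'$ for the reward $\mathbf 1_F$, and let $W'$ be its Lyapunov function. The equation defining $h'$ gives
$$
|d_{\pi'}(F)-d_\pi(F)|=\big|d_\pi\big((P_{\pi'}-P_\pi)h'\big)\big|\le\nu(|h'|),
$$
where
$$
\nu=\sum_{s,a}d_\pi(s)\,|\pi'(a|s)-\pi(a|s)|\,P(\cdot|s,a).
$$
The measure $\nu$ has mass $2\Delta$. By (3) and (12), $\nu(W')\le2(d_\pi(W')+36)\le144/\alpha$. Jensen's inequality gives
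$$
\nu(|h'|)\le\frac{2\Delta}\alpha\log\frac{72}{\alpha\Delta}\lesssim\tau\Delta\log\frac2\Delta.\qquad\square
$$

**Corollary 4.1.** Write $h_\pi=h_{\pi,C_i}$. By (2), epoch $k$ contributes $\mathbb E[h_{\pi_k}(s_{t_k})-h_{\pi_k}(s_{t_{k+1}})]$ to the difference. The law $\mu$ of each $s_t$ is reachable, so Corollary 3.4(a) gives
$$
\sum_s\mu(s)\sup_{\pi\in\mathcal P}e^{\alpha|h_\pi(s)|}\le\frac{36}\alpha\min\{|S|,|\mathcal P|\}.
$$
For the factor $|S|$, bound each summand by $36/\alpha$. For the factor $|\mathcal P|$, replace the supremum by a sum. Jensen's inequality bounds each of the $2n$ boundary terms by $\alpha^{-1}$ times the logarithm of the right side. $\square$

### A.6 Proof of Theorem 4.2

Write $A_k=A_{\pi_k,r_k}$, and let $h,W$ be the corresponding bias and Lyapunov function. We have $|A_k(s,a)|\le1+P_a|h|(s)+|h(s)|$. Convexity and (3) give
$$
e^{\alpha|A_k(s,a)|/2}\le P_aW(s)+W(s)\le2W(s)+36.
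$$
By (12), the right side has mean at most $108/\alpha$ under $d_{\pi^\star}$. Since $(y-X)_+\le\frac2\alpha e^{\alpha(y-X)/2}$,
$$
\mathbb E_{s\sim d_{\pi^\star}}\max_a|A_k-\bar A_k|(s,a)\le216\,\alpha^{-2}e^{-\alpha X/2}=\varepsilon/8.\tag{13}
$$

At each state, Step 3 is the exponential weights algorithm with gains in $[-X,X]$. Its regret bound (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2) is
$$
\sum_{k<n}\sum_a(\pi^\star-\pi_k)(a|s)\widehat A_k(s,a)\le\frac{\log|A|}\eta+\frac{\eta nX^2}2\le\frac{n\varepsilon}2.
$$
Average this under $d_{\pi^\star}$. By (4) and (13), replacing $\widehat A_k$ with $A_k$ adds at most $\varepsilon/4+2\cdot\varepsilon/8$ per iteration. Since $\sum_a\pi_k(a|s)A_k(s,a)=0$, identity (2) yields
$$
\sum_{k<n}\big(J_{r_k}(\pi^\star)-J_{r_k}(\pi_k)\big)\le n\varepsilon.
$$
Some term is therefore at most $\varepsilon$. At a recovery step the term equals $J_{C_i}(\pi_k)-J_{C_i}(\pi^\star)>\varepsilon$. So that term belongs to an improvement step, which proves both claims. $\square$

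### A.7 Proofs of the sharpness results

**Proposition 5.1.** The states are $0,\dots,\ell$, and there are two actions:

- *Wait* moves from $x$ to $\max\{x-1,0\}$ with probability $1/N$, and otherwise stays.
- *Climb* moves to $\min\{x+1,\ell\}$ with probability $1/4$, and otherwise moves to $0$.

Every policy reaches $0$ from every state, and positive policies are irreducible. Under repeated climbing, a block of $y+1$ steps ends at $y$ with probability at least $\frac34 4^{-y}$. Hence $D\le\frac43(\ell+1)4^\ell\le16^\ell$.

*Relaxation time.* Take any policy, with climbing probabilities $p_x$ and stationary distribution $d$. Put
$$
a_x=d(x)\big(p_x+(1-p_x)/N\big),
$$
so that $d(x)\le Na_x$. For $x\ge1$, let $u_x=d(x-1)p_{x-1}/4$ be the stationary flow from $x-1$ to $x$. It equals the total flow from $\{x,\dots,\ell\}$ to lower states. Therefore
$$
\tfrac34a_x\le u_x\le\tfrac14a_{x-1},\qquad\text{and so}\qquad a_x\le a_{x-1}/3.
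$$
For any $f$, write $\nabla_j=f(j)-f(j-1)$. Then
$$
\sqrt{a_x}\,|f(x)-f(0)|\le\sum_{j=1}^x3^{-(x-j)/2}\sqrt{a_j}\,|\nabla_j|.
$$
Young's convolution inequality and (5) give
$$
\mathrm{Var}_d\,f\le N\sum_xa_x(f(x)-f(0))^2\le\frac{4N/3}{(1-3^{-1/2})^2}\sum_ju_j\nabla_j^2\le15N\,d(fLf).
$$
Since $d(fLf)\le\mathrm{sd}(f)\|Lf\|$, we obtain $\tau\le15N$.

*Lower bounds.* Let $\pi$ always wait, and let $r=\mathbf 1_{\{x\ge1\}}$. Then $d_\pi$ is the point mass at $0$ and $h_{\pi,r}(x)=Nx$, so $B\ge N\ell$. From state $\ell$, the expected descent in $t$ steps is at most $t/N$. Thus $\Pr(s_t=0)\le t/(N\ell)$, which gives $t_{\rm avg}\ge N\ell$.

Now let $N=4^\ell$, and let $\pi'$ climb below $\ell$ and wait at $\ell$. For $x<\ell$,
$$
4^{-x}d_{\pi'}(0)\le d_{\pi'}(x)\le3^{-x}d_{\pi'}(0).
$$
Also $d_{\pi'}(\ell)=Nd_{\pi'}(\ell-1)/4\ge d_{\pi'}(0)$. Hence $d_{\pi'}(\ell)\ge2/5$ and $d_{\pi'}(h_{\pi,r})\ge\frac25N\ell$. $\square$

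**Proposition 5.2.** (a) Keep a window $w\in\{1,\dots,k\}^k$. At each step, drop its oldest symbol and append a uniform one, whatever the action. Call $w$ a *record* if its newest symbol is at least as large as all the others. Records have stationary probability
$$
p=\frac1k\sum_{j=1}^k(j/k)^{k-1}\le\frac2k.
$$
After $k$ consecutive steps without a record, the largest symbol in the window has strictly decreased. So any $k^2$ consecutive steps contain a record.

The state is $w$ at a record, and $w$ together with a color in $\{0,1\}$ otherwise. The actions are $0$ and $1$. On a move from a record to a non-record, the color equals the action with probability $3/4$ and is the other value otherwise. Between non-records, the color is unchanged.

Under any policy, feed two copies of the chain the same symbols. Their windows agree after $k$ steps, and their states agree at the next record. From then on, run them together. Thus $P_\pi^{k+k^2}$ has rank one, and all eigenvalues other than $1$ vanish. The support of the transitions does not depend on the action, so restricting to the common recurrent class gives an ergodic MDP.

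Let $\pi$ always play $0$, and let $\pi'$ play $1$ exactly at records. Then $\Delta=p$. The stationary probabilities of color $1$ are $(1-p)/4$ and $3(1-p)/4$, which differ by at least $\frac12-\frac1k$.

(b) State $1$ moves to state $0$ with probability $1/N$ under both actions. In state $0$, one action stays and the other moves to $1$. A policy that moves with probability $p>0$ has
$$
d(1)=\frac{p}{p+1/N},\qquad\tau_\pi=\frac1{p+1/N}\le N,
$$
and $p=0$ gives $\tau_\pi=0$. Take $p=1/N$ for $\pi$ and $p=(1+\beta)/N$ for $\pi'$, with the policies agreeing at state $1$. Then $\Delta=\beta/(2N)$ and
$$
\mathrm{TV}(d_{\pi'},d_\pi)=\frac{\beta}{2(2+\beta)}\ge\frac\beta6.
$$
Bounding $H^2$ by the $\chi^2$ divergence gives $\mathbb E_{d_\pi}H^2\le\beta^2/N$. $\square$
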